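# On the Identifiability of Switching Dynamical Systems without Injective Emissions

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for Switching Dynamical Systems assume that the emission loses essentially no information about the latent state. We remove this assumption for a class of neural models that approximates all continuous transitions and emissions on compact sets. We first study deep generators with saturating non-linearities and a linear skip connection. If every saturating unit is correlated with the skip connection, the law of the output determines the generator up to an orthogonal transformation of its Gaussian input, even when the output is a single scalar. Moreover, the laws of inequivalent generators are linearly independent. We then apply this to the paths of a switching system whose emission has no affine symmetry. The latent dimension, emission, observation noise, number of regimes and transitions are all identifiable, up to one affine map and a relabelling. This holds for any observed dimension, and the switching process may be non-Markov, non-stationary and recurrent.

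## 1 Introduction

Switching Dynamical Systems (SDSs) explain a time series through a continuous latent state whose dynamics change with a discrete regime. In scientific applications one wants to read the fitted regimes and transitions as mechanisms. This is justified only if the distribution of the data determines them.

Balsells-Rodas, Wang and Li (2024) obtained such a guarantee by viewing the latent process as a finite mixture over regime paths. Their emission must be weakly injective. In their Section 3.3 they single this out as a limitation shared by the theory of identifiable deep generative models since Khemakhem et al. (2020). The later extensions to multiple lags and to recurrent switching keep an injectivity assumption (Balsells-Rodas et al., 2026a,b). It forces at least as many observed channels as latent variables, so it fails whenever the measured series are driven by further unmeasured ones.

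In this work we allow any number of observed channels, including one. We keep the mixture view, but each component is now the image of a high-dimensional Gaussian under a map that cannot be inverted, and its density has no explicit form. Our main step is to prove that such images are nevertheless linearly independent. The contributions are as follows.

- We show that finite mixtures of deep Gaussian generators are identifiable, with no relation between input and output dimension and no bound on depth or width (Section 3.1).
- We deduce that SDSs with non-linear, non-injective emissions are identifiable up to an affine map, with unknown latent dimension and unknown noise covariance (Section 3.2).
- We obtain the same conclusion for linear sensors, such as a subset of the coordinates, when the non-linearity lies in the transitions (Section 3.2).

All proofs are in the appendices.

## 2 Background

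### 2.1 Identifiable Latent Variable Models

Kivva et al. (2022) identify a Gaussian mixture prior, up to an affine map, through a weakly injective piece-wise linear decoder. Their argument inverts the decoder locally. We use a different function class, for which behaviour at infinity can replace local inversion.

**Definition 2.1.** A map $r$ on $\mathbb R^d$ is *saturating* if
$$r(z)=g\big(\tanh(w_1\cdot z),\dots,\tanh(w_J\cdot z)\big),$$
where $J\ge0$, the $w_i$ are non-zero, and $g$ is real-analytic on a neighbourhood of $[-1,1]^J$. The linear forms $w_i\cdot z$ are its *units*, and we regard them as part of its description. A *residual map* is a map $z\mapsto Mz+r(z)$, with $r$ saturating and $M$ any matrix.

If $z=Au+R(u)$ is a residual map, then
$$\tanh(w\cdot z)=\frac{\tanh(w\cdot Au)+\tanh(w\cdot R(u))}{1+\tanh(w\cdot Au)\tanh(w\cdot R(u))}.\tag{1}$$
The denominator does not vanish on the closed cube, because $R$ is bounded there. Hence $r(Au+R(u))$ is saturating, and its units are those of $R$ together with the non-zero forms $w_i\cdot Au$.

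In particular, biases are allowed and residual maps are closed under composition. They include all tanh and sigmoid networks with skip connections. Since $g$ is an arbitrary analytic function, the class is non-parametric.

We use two standard facts. Distinct non-degenerate Gaussian laws are linearly independent (Yakowitz and Spragins, 1968). A non-zero real-analytic function on $\mathbb R^d$ vanishes only on a null set. We write $\gamma$ for the standard Gaussian measure in any dimension and $\Phi_\#$ for the pushforward by $\Phi$.

### 2.2 Switching Dynamical Systems

An SDS has switches $s_1\in\{1,\dots,K_0\}$ and $s_2,\dots,s_T\in\{1,\dots,K\}$, states $z_t\in\mathbb R^d$ and observations $x_t\in\mathbb R^n$:
$$
\begin{aligned}
z_1&=\mu_{s_1}+\varepsilon_1, &\varepsilon_1&\sim\mathcal N(0,\Sigma^0_{s_1}),\\
z_t&=m_{s_t}(z_{t-1})+\varepsilon_t, &\varepsilon_t&\sim\mathcal N(0,\Sigma_{s_t}),\\
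x_t&=f(z_t)+\eta_t, &\eta_t&\sim\mathcal N(0,\Omega).
\end{aligned}\tag{2}
$$
The standardised noises are independent. The latent covariances are positive definite, and $\Omega$ may be singular or zero. The transitions $m_a$ and the emission $f$ are residual maps, with linear parts $M_a$ and $C$.

The switch $s_t$ is drawn with probabilities $Q_t(s_t\mid s_{<t},z_{<t})$, which are saturating functions of $z_{<t}$ and may depend arbitrarily on $t$ and $s_{<t}$. Switching is *autonomous* if they do not depend on $z_{<t}$. This case already allows every distribution of $s_{1:T}$.

Fix a path $s=s_{1:T}$. Write each noise vector as an injective linear image of its own block of standard Gaussian coordinates, and collect all blocks in a vector $u$. By (1), unrolling (2) gives a residual map $x_{1:T}=\Phi_s(u)$ and a saturating weight $\rho_s(u)=\prod_tQ_t(s_t\mid s_{<t},z_{<t})$. Thus
$$\operatorname{Law}(x_{1:T})=\sum_s(\Phi_s)_\#(\rho_s\gamma).\tag{3}$$
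The linear part of $\Phi_s$ is $(C\zeta_t+\eta_t)_{t\le T}$, where
$$\zeta_1=\varepsilon_1,\qquad \zeta_t=M_{s_t}\zeta_{t-1}+\varepsilon_t$$
is the linear *skeleton* of the path. The units of $\Phi_s$ and $\rho_s$ are those of $f$, $m_{s_t}$ and $Q_t$, evaluated at $\zeta_t$, $\zeta_{t-1}$ and $\zeta_{<t}$ respectively. We call them the *units of the path*.

## 3 Identifiability Theory for Generators and SDSs

We first treat the components of (3) abstractly, and then recover the state-space structure.

### 3.1 Identifiable Mixtures of Generators

**Definition 3.1.** A *generator* is a residual map $\Phi(u)=Lu+r(u)$ from some $\mathbb R^N$ to $\mathbb R^n$.

- It is *visible* if $Lw\neq0$ for every unit $w\cdot u$. Equivalently, every unit is correlated with $Lu$ under $\gamma$.
- It is *reduced* if it is not constant along any non-zero direction.
- Two reduced generators are *equivalent* if $\Phi=\tilde\Phi\circ O$ for an orthogonal matrix $O$. In particular, their input dimensions agree.

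Every generator becomes reduced when restricted to the orthogonal complement of its constant directions. This preserves its law. It also preserves visibility, since those directions lie in $\ker L$.

**Theorem 3.2.** *Let $\Phi_j:\mathbb R^{N_j}\to\mathbb R^n$ be finitely many visible, reduced and pairwise inequivalent generators. Then the laws $(\Phi_j)_\#\gamma$ are linearly independent. Consequently, a finite mixture of such laws determines its weights and, up to equivalence, its generators.*

The proof (Appendices A and B) has four steps.

1. Exponential tilting moves the input to infinity in a direction where every unit saturates. There $e^{\Phi}$ becomes a series whose coefficients are sums of lognormal variables. A linear relation between laws gives a relation between the moments of these series.
2. High powers of a lognormal sum are governed by the summands whose exponents have the largest variance. Every correction carries a polynomial factor in the power that vanishes at zero, so the corrections can be removed exactly.
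3. It follows that a relation still holds after conditioning on one Gaussian direction. We repeat this until no unobserved direction remains.
4. Analytic continuation carries the resulting identities back from infinity.

**Remark.** The theorem applies with $n=1$ and any $N$, so the distribution of one real number determines a function of $N$ variables up to an orthogonal change of input. The function class is essential. Among all smooth maps, one could precompose with any diffeomorphism that preserves $\gamma$.

### 3.2 Identifiable Switching Dynamical Systems

**Definition 3.3.** Two SDSs are *affinely equivalent* if they have the same $d,K_0,K$ and $\Omega$, and there is an invertible affine map $h$, with linear part $H$, such that after relabelling
$$f=\tilde f\circ h,\qquad \tilde m_a=h\circ m_a\circ h^{-1},\qquad \tilde\Sigma_a=H\Sigma_aH^\top,$$
$$\tilde\mu_a=h(\mu_a),\qquad \tilde\Sigma^0_a=H\Sigma^0_aH^\top,$$
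and $\tilde z_{1:T}$ has the law of $h(z_{1:T}):=(h(z_1),\dots,h(z_T))$.

We make three assumptions.

- **(a1) Unique indexing.** The pairs $(m_a,\Sigma_a)$ are distinct, and so are the pairs $(\mu_a,\Sigma_a^0)$. Each of them is used with positive probability.
- **(a2) Visibility.** On every path of positive probability, each unit has non-zero covariance with $C\zeta_t$ for some $t$.
- **(a3) Asymmetry.** If $h$ is an invertible affine map and $f\circ h-f$ is constant, then $h$ is the identity.

**Theorem 3.4.** *Let $n\ge1$ and $T\ge2$. Suppose two SDSs, of any latent dimensions and with any numbers of regimes, satisfy (a1)–(a3) and give the same law of $x_{1:T}$. Then:*

*(i) They are affinely equivalent.*

*(ii) In addition, $(\tilde s_{1:T},\tilde z_{1:T})$ has the law of $(s_{1:T},h(z_{1:T}))$ in each of two cases:*

- *both models have autonomous switching;*
- *the initial covariances are distinct, and no two regimes differ only by a constant offset of the mean.*

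The state is generally not a function of the observations. What the theorem identifies is their joint law, and therefore the posterior of the state, up to $h$. The proof also applies to $T=1$, where there are no transitions. It then identifies a static model with a Gaussian mixture prior and a non-injective decoder.

Assumption (a3) excludes affine emissions. For these, the transitions can supply the asymmetry.

- **(a4)** The emission $f$ is affine, and the image of some $m_a$ lies in no affine hyperplane. If $h$ is an invertible affine map and $f\circ m_b\circ h-f\circ m_a$ is constant, then $a=b$ and $h$ is the identity.

**Theorem 3.5.** *Let $T\ge3$. Suppose two SDSs satisfy (a1), (a2) and (a4), and have autonomous switching under which every path has positive probability. If they give the same law of $x_{1:T}$, then they are affinely equivalent and have the same law of $s_{1:T}$ after relabelling.*

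When $f$ selects some coordinates, the remaining coordinates are hidden confounders. Theorem 3.5 identifies their number and, up to $h$, their regime-dependent dynamics.

The assumptions leave the model expressive. Call an SDS *diagonal* if the $M_a$ and the latent covariances are diagonal, every unit is a single coordinate of a state, and $C$ has no zero column. The saturating parts may still couple the coordinates arbitrarily.

**Proposition 3.6.**

*(i) With everything else fixed, (a2) holds for all $C$ outside a finite union of proper subspaces. It holds for every diagonal SDS.*

*(ii) For all $d$ and $n$, any continuous transitions and emission can be approximated uniformly on a given compact set by those of a diagonal SDS satisfying (a3).*

**Remark.** Assumption (a3) cannot be dropped from Theorem 3.4. On $\mathbb R^2$ take
$$f(v,w)=v+\tanh(v+w)+\tanh(v-w),$$
one regime $m(z)=z/2$, and standard Gaussian initial state and latent noise. Let $G=\operatorname{diag}(1,-1)$. The process $G^{t-1}z_t$ gives the same observations and has transition $Gz/2$, which is not affinely conjugate to $m$. Both models satisfy (a1) and (a2).

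### 3.3 On the Identifiability Conditions

The closest results place their restrictions as follows.

- **Identifiable SDSs** (Balsells-Rodas et al., 2024, 2026a) allow analytic Gaussian transitions and any autonomous switching. The emission is piece-wise linear and weakly injective.
- **Recurrent SDSs** (Balsells-Rodas et al., 2026b) allow feedback, under stickiness and separation conditions. The emission is a diffeomorphism of the state and the noise.
- **SNICA** (Hälvä et al., 2021) allows unknown noise. It needs independent components and an injective emission.
- **CaRiNG** (Chen et al., 2024) allows a non-invertible emission. The state must be a deterministic function of a window of observations.
- **Theorem 3.4** needs no recoverability of the state, and no rank or separation condition on the switching. It needs saturating non-linearities and (a1)–(a3).

Our class does not contain the earlier ones. It excludes ReLU emissions and state-dependent covariances. As in the earlier SDS results, uniqueness is asserted among models that satisfy the assumptions.

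## 4 Related Work

Models with more latent than observed variables are understood in linear settings. Overcomplete ICA is identifiable under non-Gaussianity (Eriksson and Koivunen, 2004), whereas the noise covariances of a linear Gaussian state-space model are generally not determined by its output (Lindquist and Picci, 2015). In non-linear settings, Hu and Shum (2012) assume that certain conditional expectation operators are injective. Tolle et al. (2026) obtain affine identifiability of Gaussian dynamics under smooth injective emissions.

Sussmann (1992), Albertini and Sontag (1993) and Fefferman (1994) recover the weights of a network from its input-output function. Theorem 3.2 concerns the preceding step of recovering that function when its inputs are never observed.

Our proof borrows several ideas. The reduction to linear independence over paths is that of Balsells-Rodas et al. (2024), following Yakowitz and Spragins (1968). Separating components by the asymptotics of a transform goes back to Teicher (1963). The dominance of the largest variance in a lognormal sum is known from tail asymptotics (Asmussen and Rojas-Nandayapa, 2008). Lognormal laws are not determined by their moments (Heyde, 1963), so general moment theory does not apply here. To our knowledge, the conditioning argument of Lemma A.1 that replaces it is new.

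## 5 Conclusion

For saturating residual networks, SDSs can be identified without an injective emission, and one noisy scalar channel can suffice. The result concerns exact distributions. Its proof uses their extreme tails and gives no rate of estimation. Quantitative versions, unbounded non-linearities and the removal of (a2) remain open.

## A Moments of lognormal series

An *exponential sum* on $\mathbb R^N$ is a finite real linear combination of functions $e^{\alpha\cdot u}$ with $\alpha\in\mathbb R^N$. A *series* on $\mathbb R^N$ is a formal sum $\sum_{\mu\in\mathbb R}S_\mu\tau^\mu$ whose coefficients are exponential sums, with only finitely many non-zero coefficients below any given exponent.

Series form a ring, and integrals and pushforwards act on them coefficient by coefficient. A tuple of series is *reduced* if there is no non-zero direction along which all its coefficients are constant. A *rigid motion* is a bijective affine isometry.

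**Lemma A.1.** *For $j$ in a non-empty finite set, let $\rho_j$ be a series and $S_j$ a reduced $n$-tuple of series on $\mathbb R^{N_j}$. Suppose that*
$$\sum_j\int\rho_j\,p(S_j)\,d\gamma=0$$
*for every real polynomial $p$ in $n$ variables. Then there are an integer $\ell$ and a non-empty finite list of pairs $(j,\pi)$, each $\pi:\mathbb R^{N_j}\to\mathbb R^\ell$ a rigid motion, such that $S_j\circ\pi^{-1}$ is the same for all pairs and*
$$\sum_{(j,\pi)}\pi_\#(\rho_j\gamma)=0.$$

*Proof.* A *stage of dimension $\ell$* is a non-empty finite list of pairs $(j,\pi)$, where each $\pi:\mathbb R^{N_j}\to\mathbb R^\ell$ is an affine map whose linear part has orthonormal rows, such that
$$\sum_{(j,\pi)}\pi_\#\big(\rho_j\,p(S_j)\,\gamma\big)=0\quad\text{for all }p.\tag{4}$$
Repetitions in the list are allowed. The hypothesis gives a stage of dimension zero, and always $\ell\le\max_jN_j$. Choose a stage of maximal dimension, and among these one with the shortest list.

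We show that there is one tuple $S$ of series on $\mathbb R^\ell$ with $S_j=S\circ\pi$ for every pair. This proves the lemma: each $\pi$ is then injective because $S_j$ is reduced, and we take $p=1$ in (4). Suppose that there is no such $S$.

**Step 1: the first disagreement.** Index the list by $i$. For entry $i$, use the coordinates $y=\pi_i(u)$ and $v$, the orthogonal projection of $u$ on the kernel of the linear part of $\pi_i$. They are independent, and $v$ is standard Gaussian on that kernel. Absorb the Gaussian density of $y$ into $\rho_i$. Then (4) says that, for every $y$,
$$\sum_i\mathbb E_v\big[\rho_i\,p(S_i)\big]=0.\tag{5}$$
By linearity, (5) also holds when the coefficients of $p$ are series in $y$ alone.

There is a coordinate $S_i^*$ of the tuples, and a smallest exponent $\mu$, at which the coefficients of the $S_i^*$ are not all equal to one function of $y$. Let $D$ be their common part below $\mu$, and write
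$$X_i=\tau^{-\mu}(S_i^*-D)=Y_i+U_i,\qquad Y_i=\sum_\alpha a_{i\alpha}(y)e^{\alpha\cdot v}.$$
Here $U_i$ has only positive exponents. For each $i$, the $\alpha$ are distinct vectors in the space of $v$, and the $a_{i\alpha}$ are non-zero exponential sums. Not all $Y_i$ vanish.

Let $\sigma$ be the largest $|\alpha|$ over all pairs $(i,\alpha)$, and let $a$ be the coefficient of one pair attaining it. Call $(i,\alpha)$ *marked* if $|\alpha|=\sigma$ and $a_{i\alpha}=\kappa_{i\alpha}a$ for a constant $\kappa_{i\alpha}>0$. At least one pair is marked. Steps 2 and 3 prove that
$$\sum_{(i,\alpha)\text{ marked}}\kappa_{i\alpha}^k\,\mathbb E_v\big[e^{k\alpha\cdot v}\rho_i\,p(S_i)\big]=0\tag{6}$$
for all $p$, all $y$ and all integers $k\ge0$.

**Step 2: expanding high powers.** Fix $p$, an exponent $\nu$, and a point $y$ at which no $a_{i\alpha}$ vanishes. Let
$$Z_{iq}=\sum_\beta c_{iq\beta}\,e^{\beta\cdot v}$$
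be the coefficient of $\tau^\nu$ in $U_i^q\rho_i\,p(S_i)$. It vanishes for $q$ above some $q_0$, and the vectors $\beta$ lie in a finite set independent of $y$. Applying (5) to $X_i^kp(S_i)$ gives, for $k>q_0$,
$$\sum_i\sum_{q\le q_0}\binom kq\,\mathbb E_v\big[Y_i^{k-q}Z_{iq}\big]=0.$$
By the multinomial theorem, the left side is the sum of the terms
$$\frac{k!}{q!\prod_\alpha k_\alpha!}\;c_{iq\beta}\prod_\alpha a_{i\alpha}(y)^{k_\alpha}\;\exp\Big(\tfrac12\Big|\beta+\sum_\alpha k_\alpha\alpha\Big|^2\Big),\qquad q+\sum_\alpha k_\alpha=k.\tag{7}$$
Define the *defect* of a term as $\Delta=k-\max\{k_\alpha:|\alpha|=\sigma\}$, where an empty maximum is zero.

Suppose $\sigma>0$. Regard $q$ as the multiplicity of an extra label that carries the zero vector. By Cauchy–Schwarz there is $\delta>0$ such that $\sigma^2-\alpha\cdot\alpha'\ge\delta$ for any two labels of one entry. The only exception is a label of norm $\sigma$ paired with itself, where the difference is zero. Therefore
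$$\sigma^2k^2-\Big|\sum_\alpha k_\alpha\alpha\Big|^2=\sum_{\alpha,\alpha'}k_\alpha k_{\alpha'}(\sigma^2-\alpha\cdot\alpha')\ge\delta\Big(k^2-\sum_{|\alpha|=\sigma}k_\alpha^2\Big)\ge\delta k\Delta.$$
The sum of the multinomial coefficients, the products of the $a_{i\alpha}(y)$, and the factors involving $\beta$ all grow at most exponentially in $k$. So there is a constant $A$ such that, for every $E$, the terms with $\Delta>E$ contribute
$$O\big(e^{\sigma^2k^2/2}\,(Ae^{-\delta E/2})^k\big).\tag{8}$$
If $\sigma=0$, every term has $\Delta=q$. Then (8) holds trivially for $E\ge q_0$, with $A=\delta=1$.

**Step 3: removing the corrections.** Fix $E\ge q_0$ and let $k>2E$. In a term with $\Delta\le E$, exactly one $\alpha$ of norm $\sigma$ has $k_\alpha=k-\Delta$. The remaining data of the term range over a finite set independent of $k$. Put
$$\beta'=\beta-\Delta\alpha+\sum_{\alpha'\ne\alpha}k_{\alpha'}\alpha'.$$
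Then (7) equals
$$e^{\sigma^2k^2/2}\;c\;k(k-1)\cdots(k-\Delta+1)\;b^k,\qquad b=a_{i\alpha}(y)\,e^{\alpha\cdot\beta'}\neq0,$$
with $c$ independent of $k$. Collecting equal bases $b$ and using (8), we obtain finitely many polynomials $P_b$ with
$$\sum_bP_b(k)\,b^k=O\big((Ae^{-\delta E/2})^k\big).$$
The generating function of the left side is rational and has a pole at $1/b$ whenever $P_b\neq0$. Hence $P_b$ is the zero polynomial for $|b|>Ae^{-\delta E/2}$.

Choose $E$ so large that this covers the finitely many bases of terms with $\Delta=0$. Now evaluate these $P_b$ at zero. The falling factorial vanishes there whenever $\Delta\ge1$. Thus *the terms of defect zero with any given base sum to zero*.

The terms of defect zero that belong to $(i,\alpha)$ have bases $a_{i\alpha}(y)e^{\alpha\cdot\beta}$, and their sum is
$$a_{i\alpha}(y)^k\,\mathbb E_v\big[e^{k\alpha\cdot v}Z_{i0}\big].$$
If $|\alpha|=\sigma$ and $(i,\alpha)$ is unmarked, then $a_{i\alpha}-\kappa a$ is a non-zero analytic function for every $\kappa>0$. So for almost every $y$, no unmarked pair shares a defect-zero base with a marked pair. Summing over the bases of marked pairs and dividing by $a(y)^k$ gives the coefficient of $\tau^\nu$ in (6). Continuity extends it to every $y$.

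**Step 4: a better stage.** Suppose $\sigma=0$. Then every $Y_i$ is a function of $y$, and they are not all equal. The sequences $k\mapsto\kappa^k$ are linearly independent, so (6) gives (5) for the entries with $Y_i=a$. This is a shorter stage of the same dimension, a contradiction.

Suppose $\sigma>0$. For each marked pair define
$$y'_{i\alpha}=(\alpha\cdot v+\log\kappa_{i\alpha})/\sigma.$$
Fix $y$ and $p$, and consider one coefficient of
$$\sum_{(i,\alpha)\text{ marked}}(y'_{i\alpha})_\#\big(\rho_i\,p(S_i)\,\gamma(dv)\big).$$
It is a signed measure on $\mathbb R$ of the form $\sum_\omega c_\omega e^{\omega y'}\gamma(dy')$, with finitely many distinct $\omega$. By (6) it annihilates $e^{k\sigma y'}$ for every $k$, which means
$$\sum_\omega c_\omega e^{\omega^2/2}e^{k\sigma\omega}=0\quad\text{for every }k.$$
So all $c_\omega$ vanish. The maps $(\pi_i,y'_{i\alpha})$, over the marked pairs, therefore satisfy (4). Their linear parts have orthonormal rows, so they form a stage of dimension $\ell+1$, again a contradiction. ∎

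## B Proof of Theorem 3.2

We prove a weighted statement, which is also needed for recurrent switching. A function is an *admissible weight* for a generator $Lu+r(u)$ if it is a finite sum of terms $e^{\beta\cdot u}g(u)$, where $g$ is saturating and every unit $w\cdot u$ of $g$ satisfies $Lw\ne0$. Weights may take either sign.

**Proposition B.1.** *For $j$ in a non-empty finite set, let $\Phi_j:\mathbb R^{N_j}\to\mathbb R^n$ be a visible reduced generator with an admissible weight $\rho_j$. Suppose that $\sum_j(\Phi_j)_\#(\rho_j\gamma)=0$. Then there is a non-empty finite list of pairs $(j,\pi)$, each $\pi$ a rigid motion, such that $\Phi_j\circ\pi^{-1}$ is the same for all pairs and $\sum_{(j,\pi)}\pi_\#(\rho_j\gamma)=0$.*

*Proof.* Write $\Phi_j(u)=L_ju+r_j(u)$. Choose $\theta\in\mathbb R^n$ with $\theta\cdot L_jw\neq0$ for every $j$ and every unit of $\Phi_j$ or $\rho_j$. Put $\xi_j=L_j^\top\theta$. Since tanh is odd, we may change the signs of the units so that $w\cdot\xi_j>0$.

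**Expansion at infinity.** For a real parameter $\lambda$, set $y_w=e^{-2w\cdot(u+\lambda\xi_j)}$. Then
$$\tanh\big(w\cdot(u+\lambda\xi_j)\big)=\frac{1-y_w}{1+y_w}.$$
A saturating function with these units, evaluated at $u+\lambda\xi_j$, is thus a function of $y=(y_w)$ that is analytic near $0$ and bounded on the positive orthant.

Let $F$ be an admissible weight with these units. Taylor expansion in $y$ gives a series $\hat F$. For each $u$ and all large $\lambda$, it converges absolutely at $\tau=e^{-\lambda}$ to $F(u+\lambda\xi_j)$. The map $F\mapsto\hat F$ preserves sums and products. Since $F(u+\lambda\xi_j)$ is analytic in $\lambda\in\mathbb R$, we have the following principle.

> **(∗)** A finite linear identity between series $\tau^c\hat F(u)$, evaluated at given points $u$, holds for the corresponding functions of $\lambda$ on all of $\mathbb R$. Taking $\lambda=0$, it holds for the values $F(u)$.

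The coordinates of $e^{\Phi_j}$, taken entrywise, are admissible weights. Let $S_j$ be the tuple of their series. It is reduced, by (∗) and because $\Phi_j$ is reduced.

**Tilting.** Fix a polynomial $p$ and put $F_j=\rho_j\,p(e^{\Phi_j})$. Integrate $e^{\lambda\theta\cdot x}p(e^x)$ against the assumed relation, and shift each Gaussian by $\lambda\xi_j$. This gives
$$\sum_je^{\lambda^2|\xi_j|^2/2}I_j(\lambda)=0,\qquad I_j(\lambda)=\int e^{\lambda\theta\cdot r_j(u+\lambda\xi_j)}F_j(u+\lambda\xi_j)\,\gamma(du).$$
Each $I_j$ grows at most exponentially as $\lambda\to+\infty$. Let $\mathcal J$ be the set of indices with maximal $|\xi_j|$. Then $\sum_{j\in\mathcal J}I_j(\lambda)$ decays faster than every exponential.

**Passing to formal moments.** Write $r_j(u+\lambda\xi_j)=r_j^\infty+R(y)$ with $R(0)=0$. The integrand of $I_j$ is a finite sum of terms
$$e^{\lambda\theta\cdot r_j^\infty}\;e^{\beta\cdot(u+\lambda\xi_j)}\;e^{\lambda\theta\cdot R(y)}G(y),$$
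where $G$ represents a saturating factor of $F_j$.

For some $B$ and all $\lambda\ge0$, the function $e^{\lambda\theta\cdot R(y)}G(y)$ is bounded by $Be^{B\lambda}$, both on a fixed complex polydisc around $0$ and on the positive orthant. By Cauchy's estimates, it differs from its Taylor polynomial of degree less than $k$ by at most $B_ke^{B\lambda}|y|^k$ on the whole orthant. Here $B$ does not depend on $k$. Also
$$\int e^{\beta\cdot u}|y|^k\,\gamma(du)=O(e^{-ck\lambda}),$$
with $c>0$ independent of $k$.

The Taylor coefficients of $e^{\lambda\theta\cdot R(y)}G(y)$ are polynomials in $\lambda$, and their constant terms are the Taylor coefficients of $G$. Hence $I_j$ has an asymptotic expansion $\sum_\mu P_{j\mu}(\lambda)e^{-\mu\lambda}$ to all exponential orders, with polynomials $P_{j\mu}$ satisfying
$$\sum_\mu P_{j\mu}(0)\,\tau^\mu=\tau^{-\theta\cdot r_j^\infty}\int\hat F_j\,d\gamma.$$
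Such expansions are unique, so $\sum_{j\in\mathcal J}P_{j\mu}=0$ for every $\mu$. Taking constant terms gives
$$\sum_{j\in\mathcal J}\int\big(\tau^{-\theta\cdot r_j^\infty}\hat\rho_j\big)\,p(S_j)\,d\gamma=0.$$
This holds for every $p$, so Lemma A.1 applies. Its two conclusions are pointwise linear identities between series, the second after passing to densities. Principle (∗) turns them into the two conclusions of the proposition. ∎

*Proof of Theorem 3.2.* Suppose $\sum_jc_j(\Phi_j)_\#\gamma=0$ is a non-trivial relation, and discard the indices with $c_j=0$. Proposition B.1 gives a non-empty list with $\Phi_j\circ\pi^{-1}$ the same for all pairs and
$$\sum_{(j,\pi)}c_j\,\mathcal N(\pi(0),I)=0.$$
Fix one value of $\pi(0)$ that occurs. By linear independence of Gaussians, the coefficients of the pairs with this value sum to zero. For two such pairs, $\pi'^{-1}\circ\pi$ is an orthogonal matrix and $\Phi_j=\Phi_{j'}\circ\pi'^{-1}\circ\pi$, so $j=j'$. A positive integer multiple of $c_j$ is therefore zero, a contradiction.

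For the statement on mixtures, subtract two equal mixtures and collect equivalent generators. ∎

## C Proof of SDS identifiability

### C.1 Comparing two paths

**Lemma C.1.** *Let $s$ and $\tilde s$ be paths of two SDSs satisfying (a3), possibly the same SDS. Then $\Phi_s$ is reduced.*

*Suppose $\Phi_s=\tilde\Phi_{\tilde s}\circ\pi$ for a rigid motion $\pi$, and regard the variables of the second path as functions of $u$ through $\pi$. Then $d=\tilde d$, and there is a unique invertible affine map $h$ such that $\tilde f\circ h-f$ is constant. If $c$ is this constant and $H$ is the linear part of $h$, then for every $t$,*
$$\tilde z_t=h(z_t),\qquad \tilde\eta_t=\eta_t-c,\qquad \tilde\varepsilon_t-H\varepsilon_t\ \text{is constant}.$$

*Proof.* Let $V_t$ be the space of directions $v$ for which $\partial_vx_1,\dots,\partial_vx_t$ are constant functions of $u$, and let $V_0$ be the whole space. We claim that
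$$V_t=\{v:\varepsilon_1(v)=\dots=\varepsilon_t(v)=0\}.\tag{9}$$
Assume this for $t-1$ and take $v\in V_{t-1}$. Then $\partial_vz_t=\varepsilon_t(v)$, so
$$\partial_vx_t=Df(z_t)\,\varepsilon_t(v)+\eta_t(v).$$
The state $z_t$ takes every value in $\mathbb R^d$. If $\partial_vx_t$ is constant, translation by $\varepsilon_t(v)$ therefore changes $f$ by a constant, and (a3) gives $\varepsilon_t(v)=0$. The converse is immediate, which proves (9).

A direction along which $\Phi_s$ is constant lies in $V_T$ and is annihilated by every $\eta_t$, so it is zero. Thus $\Phi_s$ is reduced.

The spaces $V_t$ depend only on the function $x_{1:T}$, so they are common to both paths. By (9), $V_{t-1}\cap V_t^\perp$ is the block that carries $\varepsilon_t$. Since $\pi$ preserves orthogonality, it is also the block that carries $\tilde\varepsilon_t$. Hence $d=\tilde d$, and $\tilde\varepsilon_t-H_t\varepsilon_t$ is constant for some invertible matrix $H_t$.

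The linear parts of $\eta_t$ and $\tilde\eta_t$ both vanish on $V_T^\perp$, and both equal $v\mapsto\partial_vx_t$ on $V_T$. Thus $\tilde\eta_t=\eta_t-c_t$ for a constant $c_t$, and
$$\tilde f(\tilde z_t)=f(z_t)+c_t.$$
The difference $\delta_t=\tilde z_t-H_tz_t$ depends only on $\varepsilon_{<t}$. Fixing these and varying $\varepsilon_t$ gives
$$\tilde f(H_tz+\delta_t)=f(z)+c_t\quad\text{for all }z.$$
By (a3), at most one invertible affine map $h$ makes $\tilde f\circ h-f$ constant. So $z\mapsto H_tz+\delta_t$ is this map for every $t$ and every $u$, and $c_t=c$. ∎

For two paths of the same SDS, $h$ is the identity and $c=0$, so $\pi$ matches their states and their observation noises. For a single path, these variables determine $u$. Hence *the identity is the only rigid motion that preserves $\Phi_s$*.

### C.2 Proof of Theorem 3.4

Consider the paths of positive probability in both models. Their generators are reduced by Lemma C.1. By (a2), the generators are visible and the weights are admissible.

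Put two paths in the same class if their generators differ by a rigid motion, and choose one generator $\Phi$ in each class. If $\Phi_s=\Phi\circ\pi$ with $\pi(u)=Ou+b$, then
$$\pi_\#(\rho_s\gamma)(dy)=\rho_s(\pi^{-1}y)\,e^{b\cdot y-|b|^2/2}\,\gamma(dy).$$
This weight is admissible for $\Phi$, by (1) and because the linear parts satisfy $L_s=LO$.

In each class, let $\nu$ be the sum of these measures over the paths of the first model, and $\tilde\nu$ the sum over those of the second. By (3),
$$\sum_{\text{classes}}\Phi_\#(\nu-\tilde\nu)=0.$$
Suppose some classes have $\nu\ne\tilde\nu$, and apply Proposition B.1 to those classes. All pairs in the resulting list come from one class. They also have the same $\pi$, since $\Phi$ has no non-trivial rigid symmetry. So $\nu-\tilde\nu=0$ in that class, a contradiction. Therefore
$$\nu=\tilde\nu\quad\text{in every class.}\tag{10}$$

**(i)** By (10), every class contains paths of both models. By Lemma C.1, the functions $z_t,\eta_t,\tilde z_t,\tilde\eta_t$ are well defined on the domain of $\Phi$ and satisfy
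$$\tilde z_t=h(z_t),\qquad \tilde\eta_t=\eta_t-c,$$
with the same $h$ and $c$ in all classes.

The weights $\rho_s$ do not involve the observation noise. So under the normalised measure (10), $\eta_t\sim\mathcal N(0,\Omega)$ and $\tilde\eta_t\sim\mathcal N(0,\tilde\Omega)$. It follows that $c=0$, $\Omega=\tilde\Omega$ and $f=\tilde f\circ h$. Summing (10) over the classes shows that $\tilde z_{1:T}$ has the law of $h(z_{1:T})$.

Change coordinates so that $h$ is the identity. The law of $z_1$ then identifies the initial components. For $t\ge2$,
$$\operatorname{Law}(z_t\mid z_{<t})=\sum_a\mathbb P(s_t=a\mid z_{<t})\,\mathcal N\big(m_a(z_{t-1}),\Sigma_a\big).$$
By analyticity, distinct pairs $(m_a,\Sigma_a)$, taken from either model, give distinct Gaussians for almost every $z_{t-1}$. Linear independence shows that each pair has the same weight in both models, almost everywhere. By (a1), each regime has positive weight on a set of positive measure at some time. The two models therefore have the same regimes.

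**(ii)** In the autonomous case, the density of $z_{1:T}$ is a linear combination of the path densities, with the path probabilities as coefficients. The path densities are linearly independent, as in Balsells-Rodas et al. (2024). Indeed, one applies linear independence of Gaussians to $z_T$, then to $z_{T-1}$, and so on. Hence the path probabilities agree.

In the second case, (i) shows that both models have the stated property. Take two paths in one class, with $h$ the identity. By Lemma C.1 they have the same states, and their noises $\varepsilon_t$ differ by constants. At each time their covariances therefore agree and their means differ by a constant, so their labels agree. Each class thus consists of one path from each model, with the same labels, and (10) gives the claim. ∎

### C.3 Proof of Theorem 3.5

Put $g_a=f\circ m_a$. Then $x_1$ is affine in the noise, and
$$x_{t+1}=g_{s_{t+1}}(z_t)+C\varepsilon_{t+1}+\eta_{t+1}.$$
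Represent $C\varepsilon_T+\eta_T$ by a single noise block, again called $\eta_T$. This changes neither the law nor visibility.

For $t\le T-1$, let $V_t$ be the space of directions along which $x_1,\dots,x_{t+1}$ have constant derivatives. The proof of (9) applies with $g_{s_{t+1}}$ in place of $f$ and (a4) in place of (a3). It shows again that the generators are reduced. By Theorem 3.2, each equivalence class of generators has the same total probability in both models. In particular, every path of either model is equivalent to a path of the other.

Let $\Phi_s=\tilde\Phi_{\tilde s}\circ O$. As in Lemma C.1, but now without translations, we get $d=\tilde d$, $\tilde\eta_t=\eta_t$ for $t\le T$, and $\tilde\varepsilon_t=H_t\varepsilon_t$ for $t\le T-1$. Differentiating $x_t$ along the block of $\varepsilon_t$ gives $C=\tilde CH_t$ for $t\le T-1$. The additive noise terms of $x_{t+1}$ therefore agree, so
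$$g_{s_{t+1}}(z_t)=\tilde g_{\tilde s_{t+1}}(\tilde z_t),\qquad t\le T-1.$$
Varying $\varepsilon_t$ gives $g_{s_{t+1}}(z)=\tilde g_{\tilde s_{t+1}}(H_tz+\delta_t)$ for all $z$, where $\delta_t=\tilde z_t-H_tz_t$.

By (a4) for both models, these identities define a bijection between the regimes. After relabelling, each $a$ has a unique invertible affine map $h_a$ with $g_a=\tilde g_a\circ h_a$, and
$$\tilde s_{t+1}=s_{t+1},\qquad \tilde z_t=h_{s_{t+1}}(z_t).$$
A path with $s_2=a$ and $s_3=b$, evaluated at $\varepsilon_2=0$, now gives
$$\tilde m_a\circ h_a=h_b\circ m_a\quad\text{for all }a,b.$$
Choose $a$ such that the image of $m_a$ lies in no affine hyperplane. Then all $h_b$ equal one map $h$, with linear part $H$.

The identities $\tilde m_a\circ h=h\circ m_a$, $\tilde\varepsilon_2=H\varepsilon_2$, $\tilde z_1=h(z_1)$ and $\tilde\eta_1=\eta_1$ match the transitions, their covariances, the initial components, $\Omega$ and $f$. By (a1) the initial labels match as well. Each class thus contains exactly one path of each model, so the path probabilities agree. ∎

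## D Proof of Proposition 3.6

**(i)** A unit of a path is a non-zero linear form in the non-degenerate Gaussian vector $\zeta_{1:T}$. Its covariance with some $\zeta_t$ is therefore a non-zero vector $v$, and $Cv\ne0$ suffices for (a2). There are finitely many units and paths. In a diagonal SDS, each unit is a coordinate of some $\zeta_t$, and $\zeta_t$ has diagonal covariance. Then $Cv$ is a positive multiple of a column of $C$.

**(ii)** Fix diagonal matrices $M_a$ and a matrix $C$ without zero columns. Polynomials in the coordinates of $\tanh z$ are uniformly dense on compact sets, which gives the approximation. It remains to arrange (a3).

On the given compact set, approximate the first coordinate of the target emission minus $Cz$ by a smooth compactly supported function $r_0$. Away from that set and from the support of $r_0$, add $d+1$ disjoint smooth bumps. Give them affinely independent centres and distinct heights above the level $1+\sup|r_0|$. Choose each bump so that its only critical point at or above this level is a non-degenerate maximum at its centre.

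In the coordinates $\tanh z$, the resulting function extends smoothly to the closed cube, so it is a $C^2$ limit of polynomials there. A close enough approximation $r$ has exactly $d+1$ critical points above that level. They are affinely independent and have distinct values. Use $r$ as the first coordinate of $f-Cz$.

Suppose $f\circ h-f$ is constant, with $h$ invertible and affine. Since $f-Cz$ is bounded, the linear part of $h$ satisfies $CH=C$. Hence $r\circ h-r$ is constant, and this constant is zero because $r\circ h$ and $r$ have the same supremum. So $h$ permutes the critical points of $r$ and preserves their values. It therefore fixes $d+1$ affinely independent points, and is the identity. ∎
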